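# Sharp Hölder Stability of No-Collision Transportation Maps with Random Slicing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-collision transportation maps match two probability measures by cutting both with hyperplanes according to a common slicing schedule. They require no optimization, and Negrini and Nurbekyan asked how the resulting distance compares with the Wasserstein distance. We answer this question for schedules whose directions and mass fractions are drawn uniformly at random. For arbitrary measures on a planar disk, the expected squared no-collision distance lies between $W_2^2$ and $W_1$, up to a logarithmic factor in the upper bound. The resulting Hölder exponent $1/2$ is optimal among all linearizations by transportation maps. It exceeds the sharp exponent $1/3$ of linearized optimal transportation with a uniform reference on a square. In dimension $d$ we prove Hölder stability for all measures, and we obtain the optimal exponent for costs of order $p\ge d$ when one measure has a bounded density.

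## 1. Introduction

Many manifold learning algorithms see an image dataset only through its pairwise distances. When images are modeled as probability measures, the Wasserstein distance $W_2$ is a natural choice [6], but it requires one optimization problem per pair. A common remedy is to represent every measure by a map from one reference space and to compare these maps in $L^2$. Linearized optimal transportation (LOT) does this with optimal maps [18]. The no-collision construction of Nurbekyan, Iannantuono, and Oberman [13] does it with quantile searches alone.

Negrini and Nurbekyan [12] proved that the no-collision distance $W_{\mathcal S,2}$ associated with a coordinate slicing schedule $\mathcal S$ equals $W_2$ on translations and dilations of one measure. They left open how the choice of schedule affects the geometry, whether there are quantitative estimates in terms of Wasserstein distances, and whether the method is stable under perturbations [12, Section 3.2].

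In this work, we answer these questions by drawing the direction and the mass fraction of every cut uniformly at random. The schedule is drawn once, independently of the data. Our main result, Theorem 4.5, states that any two probability measures on a disk of diameter one satisfy

$$
W_2^2(\mu,\nu)\le \mathbb E\,W_{\mathcal S,2}^2(\mu,\nu)\le C\,W_1(\mu,\nu)\log^{11}\frac{2}{W_1(\mu,\nu)}. \tag{1.1}
$$

The measures may be atomic or singular, and $C$ is an absolute constant.

Since $W_1\le W_2$, random no-collision features are $1/2$-Hölder with respect to both $W_1$ and $W_2$, up to logarithms. For LOT with the usual references, the sharp exponents are $1/4$ and $1/3$, respectively [9, 14]. Thus, for images, the construction that avoids optimization also has the better worst-case stability. A rotation manifold shows that no linearization by transportation maps can exceed $1/2$. Both random choices are needed: a fixed schedule has no uniform modulus of continuity, and random directions with exact medians give exponent at most $1/3$.

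In dimension $d$ we prove Hölder stability for all measures. We also obtain the optimal exponent $1/p$, up to logarithms, for costs of order $p\ge d$ when one measure has a bounded density. We do not determine the optimal exponent for the quadratic cost when $d\ge3$, and we have not optimized the power of the logarithm in (1.1).

The difficulty is that errors propagate. If a little mass crosses a cut, the cut moves, and other mass, possibly far away, crosses in the opposite direction. Both halves are then perturbed, and the process repeats. We describe this cascade exactly as a branching family of segments. In the plane, the perimeter of the region swept by these segments yields an approximate supermartingale. This shows that a cascade started at length $\ell$ travels a distance $r$ with probability at most about $\ell/r$.

Section 2 reviews earlier work, and Section 3 sets up the construction. We treat planar measures in Section 4 and higher dimensions in Section 5. Section 6 contains the lower bounds.

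## 2. Prior work

No-collision maps were constructed in [13] for median cuts along a fixed basis and densities bounded above and below on their supports. Zhang, Wang, and Zhang [19] parametrize such maps over the unit interval, as we do. They document a loss of accuracy for nearby measures and, under two-sided density bounds, prove sampling rates for a variant that uses the partition of the population measure. Continuity results for a related median construction on regular classes of densities appear in [17].

Random cutting directions are not new. Dasgupta and Freund [2] use them to prove decay of cell sizes in random projection trees. The BSP-OT algorithm of Genest, Bonneel, Nivoliers, and Coeurjolly [5] matches point clouds by a variant of Quicksort with shared random directions. Our schedule is a continuum model of this idea, although we do not analyze their implementation. We know of no earlier Hölder estimate for such matchings that holds for all measures.

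Quantitative stability of LOT was developed in [10, 3], and perturbations of translations and scalings were treated in [11]. For bounded targets and a uniform reference on a convex body, Mérigot [9] obtained the exponent $1/4$ in $W_1$. The preprint [14] obtained $1/3$ in $W_2$ and showed that it is sharp on a cube. Extensions are given in [7, 16].

If arbitrary simultaneous couplings are allowed, exponents approaching $1/2$ follow in every dimension from Li and Anantharam [8], who approximate the costs $|x-y|^q$, $q<1$, within constant factors. Their couplings are built from Poisson processes and are not designed to give no-collision maps. Our contribution is the estimate for no-collision maps themselves. The rotation argument in Section 6 adapts the two-point example of [10]. The degenerating references in Corollary 4.8 follow an idea of Carlier, Galichon, and Santambrogio [1].

## 3. Preliminaries on random slicing schedules

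Throughout, $d\ge2$, and $B\subset\mathbb R^d$ is the closed ball of diameter one centered at the origin. We write $\mathcal P(B)$ for its Borel probability measures, and $W_p^p(\mu,\nu)$ for the minimum of $\int|x-y|^p\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. Constants $C$ depend only on $d$ and may change from line to line.

### 3.1. Slicing

A *node* is a finite binary word $b$. Its *depth* is its length $|b|$, and $a\preceq b$ means that $a$ is a prefix of $b$. A *slicing schedule* $\mathcal S$ assigns to each node a direction $s_b\in\mathbb S^{d-1}$ and a fraction $u_b\in(0,1)$.

Starting from $I_\emptyset=[0,1)$, divide $I_b$ into consecutive half-open intervals $I_{b0},I_{b1}$ with $|I_{b0}|=u_b|I_b|$. Put $m_b=|I_b|$.

For $\mu\in\mathcal P(B)$, start from $\mu_\emptyset=\mu$ and $\Omega_\emptyset=B$. Let $h_b$ be the smallest number such that $\mu_b(x\cdot s_b\le h_b)\ge m_{b0}$. The *cut* at $b$ is $H_b=\{x\cdot s_b=h_b\}$, and the new *cells* are

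$$
\Omega_{b0}=\Omega_b\cap\{x\cdot s_b\le h_b\},\qquad \Omega_{b1}=\Omega_b\cap\{x\cdot s_b\ge h_b\}.
$$

Let $\mu_{b0}$ be the restriction of $\mu_b$ to $\{x\cdot s_b<h_b\}$, plus the multiple of $\mu_b|_{H_b}$ that brings its mass to $m_{b0}$. Put $\mu_{b1}=\mu_b-\mu_{b0}$. Then $\mu_b$ has mass $m_b$ and is carried by $\Omega_b$. We write $\Omega_b^\mu$, $h_b^\mu$, and $H_b^\mu$ when the measure must be specified.

Unless stated otherwise, **all $s_b$ and $u_b$ are independent and uniformly distributed**. Let $\mathcal F_j$ be generated by the choices at depths less than $j$, and put $m_k^*=\max_{|b|=k}m_b$. Since $\mathbb E\sum_{|b|=k}m_b^2=(2/3)^k$, we have

$$
\mathbb E\,m_k^*\le(2/3)^{k/2}. \tag{3.1}
$$

Our lemmas allow $\Omega_\emptyset$ to be any compact convex subset of $B$ that carries $\mu$. They can therefore be applied below any node $a$, conditionally on $\mathcal F_{|a|}$.

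**Lemma 3.1.** *Let $K$ be a compact convex set of diameter at most $r$, let $k\ge1$, and put $\Sigma=\sum_{|b|\le k}\operatorname{diam}(K\cap\Omega_b)^d$. Then*

$$
\mathbb E\,\Sigma\le Ck^{2d}r^d,\qquad \mathbb P(\Sigma>Ck^{2d}r^d)\le10^{-k}.
$$

*Proof.* By scaling, take $r=1$. We use the intrinsic volumes $V_1,\dots,V_d$ [15]. They are monotone, and $V_1(K)\ge\operatorname{diam}K$. If a hyperplane $H$ divides $K$ into closed parts $K_0,K_1$, then

$$
V_j(K_0)+V_j(K_1)=V_j(K)+V_j(K\cap H).
$$

By John's ellipsoid theorem, $V_j(K)$ is comparable, with dimensional constants, to the largest volume of a $j$-simplex in $K$. Define

$$
\Psi(K)=\sum_{j=1}^d k^{2j-2}V_j(K)\operatorname{diam}(K)^{d-j}.
$$

For $K_b=K\cap\Omega_b$ we have $\operatorname{diam}(K_b)^d\le\Psi(K_b)\le M:=Ck^{2d-2}$. Moreover, $\Psi(K_{b0})+\Psi(K_{b1})\le\Psi(K_b)+X_b$, where

$$
X_b=\sum_{j<d}k^{2j-2}V_j(K_b\cap H_b)\operatorname{diam}(K_b)^{d-j}\le\Psi(K_b).
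$$

Let $e$ be the direction of a diameter of $K_b$. The event $|s_b\cdot e|<1/k$ has conditional probability at most $C/k$. Outside this event, $K_b$ has a point at distance at least $\operatorname{diam}(K_b)/(2k)$ from $H_b$, whatever $h_b$ is. Joining this point to a largest $j$-simplex in $K_b\cap H_b$ gives

$$
V_j(K_b\cap H_b)\operatorname{diam}(K_b)\le CkV_{j+1}(K_b),
$$

and hence $X_b\le C\Psi(K_b)/k$. It follows that $\mathbb E[X_b\mid\mathcal F_{|b|}]\le C_0\Psi(K_b)/k$.

Put $Z_j=\sum_{|b|=j}\Psi(K_b)$. For $0<\lambda\le1/M$ we have $e^{\lambda X_b}\le1+2\lambda X_b$. The variables $X_b$ at one depth are conditionally independent, so

$$
\mathbb E\,e^{\lambda Z_{j+1}}\le\mathbb E\,e^{\lambda(1+2C_0/k)Z_j}.
$$

Iterating from $\lambda=e^{-2C_0}/M$ gives $\mathbb E e^{\lambda Z_j}\le e$ for $j\le k$. Therefore $\mathbb EZ_j\le CM$ and $\mathbb P(Z_j>CkM)\le10^{-k}/(k+1)$. Summing over $j$ finishes the proof. ∎

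### 3.2. No-collision maps and distances

Lemma 3.1 and (3.1) give

$$
\mathbb E\sum_{|b|=k}m_b\operatorname{diam}(\Omega_b)^d\le Ck^{2d}(2/3)^{k/2}. \tag{3.2}
$$

Hence, for almost every $\mathcal S$ and $\omega\in[0,1)$, the cells $\Omega_b^\mu$ with $\omega\in I_b$ shrink to a point $T_\mu(\omega)$. Define

$$
W_{\mathcal S,p}(\mu,\nu)=\|T_\mu-T_\nu\|_{L^p(0,1)},\qquad \overline W_p(\mu,\nu)=\big(\mathbb E\,W_{\mathcal S,p}^p(\mu,\nu)\big)^{1/p}.
$$

Call $s$ *generic* for $\mu$ if $(\mu\otimes\mu)\{x\ne y,\ s\cdot(x-y)=0\}=0$. By Fubini's theorem, almost every direction is generic. The restriction of $\mu$ to a hyperplane with a generic normal is a multiple of a Dirac mass, possibly zero.

**Proposition 3.2.** *For $\mu,\nu\in\mathcal P(B)$, the following hold almost surely.*

1. *$T_\mu$ pushes Lebesgue measure on $I_b$ forward to $\mu_b$. In particular, $W_p(\mu,\nu)\le W_{\mathcal S,p}(\mu,\nu)$.*
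2. *If $\mu$ has no atoms, the coupling $(T_\mu,T_\nu)$ is induced by a map $t_\mu^\nu$. There is a set of full $\mu$-measure on which $(1-\tau)\mathrm{Id}+\tau t_\mu^\nu$ is injective for every $\tau\in[0,1)$.*
3. *If $\nu=(\lambda x+v)\sharp\mu$ with $\lambda>0$, then $T_\nu=\lambda T_\mu+v$.*

*Proof.* For part 1, both measures can be decomposed into pieces of mass $m_{b'}$ carried by $\Omega_{b'}$, where $b'\succeq b$ has depth $k$. Let $k\to\infty$.

For part 2, the cuts are $\mu$-null, so $\mu$-almost every $x$ lies in exactly one cell at each depth. The corresponding intervals shrink to a point $\omega(x)$. The map $\omega$ pushes $\mu$ forward to Lebesgue measure, and $T_\mu(\omega(x))=x$ almost everywhere. Put $t_\mu^\nu=T_\nu\circ\omega$. Outside a null set, any two distinct points $x,y$ are separated by some cut. After possibly exchanging them, $s_b\cdot(x-y)>0$ and $s_b\cdot(t_\mu^\nu(x)-t_\mu^\nu(y))\ge0$, which gives injectivity.

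For part 3, the map $x\mapsto\lambda x+v$ preserves the order in every direction, so it pushes each $\mu_b$ forward to $\nu_b$. ∎

Thus $\overline W_2$ is a Hilbertian metric that equals $W_2$ on translations and isotropic dilations of one measure. It is also unchanged when both measures are rotated together. Exactness for anisotropic dilations, proved in [12] for coordinate schedules, is not retained in general.

**Lemma 3.3.** *Fix $\mu$ and a schedule for which $T_\mu$ is defined and all $s_b$ are generic. Let $\omega$ be uniform on $[0,1)$, and let $X_n\in B$ be random variables, defined jointly with $\omega$, whose laws converge weakly to $\mu$. Let $\alpha_b^n$ be the law of $X_n$ restricted to the event $\omega\in I_b$. Suppose that for each $b$,*

$$
s_b\cdot x\le s_b\cdot y+o(1)\quad\text{uniformly for }x\in\operatorname{supp}\alpha_{b0}^n,\ y\in\operatorname{supp}\alpha_{b1}^n.
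$$

*Then $X_n-T_\mu(\omega)\to0$ in $L^1$. Consequently, $\overline W_p(\mu_n,\mu)\to0$ whenever $\mu_n\to\mu$ weakly.*

*Proof.* We show by induction that $\alpha_b^n\to\mu_b$. Subsequential limits of $\alpha_{b0}^n,\alpha_{b1}^n$ sum to $\mu_b$ and have masses $m_{b0},m_{b1}$. They lie below and above a common hyperplane normal to $s_b$. Since $s_b$ is generic, the only such decomposition is $\mu_{b0}+\mu_{b1}$. Therefore

$$
\limsup_n\|X_n-T_\mu(\omega)\|_{L^1}\le\sum_{|b|=k}m_b\operatorname{diam}\Omega_b
$$

for every $k$, and the right side tends to zero. For the last assertion, take $X_n=T_{\mu_n}(\omega)$ and use bounded convergence. ∎

The next lemma reduces stability to an estimate on centers of mass. For two measures $\mu,\nu$, put

$$
M_b=\int x\,d(\nu_b-\mu_b),\qquad D_b=\operatorname{diam}\Omega_b^\mu+\operatorname{diam}\Omega_b^\nu.
$$

**Lemma 3.4.** *For every $\delta\ge m_k^*$,*

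$$
W_{\mathcal S,d}^d(\mu,\nu)\le C\delta\Big(1+\sum_{|b|\le k}D_b^d+\delta^{-d}\sum_{m_b>\delta}|M_b|^d\Big).
$$

*Proof.* We may assume $\delta<1$. Assign to $\omega$ the last node $b$ with $\omega\in I_b$ and $m_b>\delta$. Then $|b|<k$, and the set of $\omega$ assigned to $b$ has measure at most $2\delta$. Each cell contains the center of mass of its measure, so $|T_\mu(\omega)-T_\nu(\omega)|\le D_b+|M_b|/\delta$. Raise this to the power $d$ and integrate. ∎

### 3.3. Pivots

The quantile of a distribution at a uniform level has that distribution. Hence, given $\mathcal F_{|b|}$,

$$
(s_b,h_b)\ \text{has the law of}\ (s,s\cdot z),\quad\text{where $s$ is uniform and $z\sim\mu_b/m_b$ is independent of $s$.} \tag{3.3}
$$

Suppose now that $\mu$ is finitely supported. Almost surely, $H_b$ contains exactly one atom $z_b$ of $\mu_b$, and this atom is shared between the two children. We call it the *pivot*. By (3.3), conditionally on $\mathcal F_{|b|}$ and $z_b$, the cut is a uniformly oriented hyperplane through $z_b$.

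Such a hyperplane meets a segment seen from $z_b$ under an angle $\theta$ with probability $\theta/\pi$. A length element $dc$ at a point $c$ subtends an angle of at most $dc/|c-z_b|$. Thus, if $J$ is an $\mathcal F_{|b|}$-measurable segment and $c_b$ denotes its intersection with $H_b$,

$$
\mathbb E\big[|c_b-z_b|\,\mathbf 1_{\{H_b\cap J\ne\emptyset\}}\mid\mathcal F_{|b|}\big]\le|J|/\pi. \tag{3.4}
$$

Define $r_{bi}:\Omega_b\to\Omega_{bi}$ by

$$
r_{bi}(x)=\begin{cases}x,&x\in\Omega_{bi},\\ z_b,&\text{otherwise.}\end{cases}
$$

For $a\preceq b$, let $R_{a,b}:\Omega_a\to\Omega_b$ be the composition of these maps along the path from $a$ to $b$, and put $R_b=R_{\emptyset,b}$. These maps give the derivative of the slicing.

**Lemma 3.5.** *Let $\mu,\nu$ be finitely supported, and let $R_b^t$ be the maps associated with $\mu^t=(1-t)\mu+t\nu$. For every coupling $\gamma$ of $\mu$ and $\nu$, almost surely,*

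$$
M_b=\int_0^1\!\!\int\big(R_b^t(y)-R_b^t(x)\big)\,d\gamma(x,y)\,dt.
$$

*Proof.* Order the atoms of $\mu+\nu$ by their projections on $s_b$, which are almost surely distinct. If $F_i(t)$ are the cumulative weights of $\mu_b^t$, those of $\mu_{b0}^t$ are $\min(F_i(t),m_{b0})$. By induction, all weights are Lipschitz in $t$.

By Fubini's theorem, almost surely no $F_i(t)$ equals $m_{b0}$ for almost every $t$. At such $t$, the derivative of $\mu_{b0}^t$ agrees with that of $\mu_b^t$ below the pivot, vanishes above the pivot, and has total mass zero. Since $\partial_t\mu_b^t$ also has total mass zero, this says that $\partial_t\mu_{b0}^t=r_{b0}^t\sharp\,\partial_t\mu_b^t$. The same argument applies to $b1$. Hence $\partial_t\mu_b^t=R_b^t\sharp(\nu-\mu)$. Take first moments and integrate in $t$. ∎

## 4. Planar measures

In this section $d=2$, and $k\ge100$ is an integer.

### 4.1. Cascades

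Let $\mu$ be finitely supported. For $x,y\in\Omega_a$, define

$$
N_a(x,y)=\Big(\sum_{b\succeq a,\ |b|\le k}|R_{a,b}(x)-R_{a,b}(y)|^2\Big)^{1/2}.
$$

This function satisfies the triangle inequality. By Lemmas 3.4 and 3.5, our task is to bound $\mathbb EN_\emptyset(x,y)$ almost linearly in $|x-y|$.

In Lemmas 4.1–4.3 we assume that **$x\ne y$ are points of $\Omega_\emptyset$ lying on a common supporting line**. The *cascade* of this pair is the family $x_b=R_b(x)$, $y_b=R_b(y)$. A node is *active* if $x_b\ne y_b$. At an active node, almost surely one of two things happens:

- The cut strictly separates $x_b$ from $y_b$. The children receive the pairs $(x_b,z_b)$ and $(z_b,y_b)$. We call this a *break*.
- One child inherits $(x_b,y_b)$, and the other is inactive.

For active $b$, let $G_b$ be the convex hull of all $x_a,y_a$ with $a\preceq b$, and let $P_b$ be its perimeter. The perimeter of a segment is twice its length.

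Our first lemma says that $G_b$ contains the whole cell on one side of the current segment.

**Lemma 4.1.** *For every active $b$ there is a closed half-plane $F_b$, bounded by the line through $x_b$ and $y_b$, such that $\Omega_b\subset G_b\cup F_b$.*

*Proof.* The points $x_b,y_b$ are never interior to $\Omega_b$, because each lies on the initial supporting line or on an earlier cut.

The assertion holds at the root and passes to any active child whose segment lies on the same line. It remains to consider a break at $b$ with $z=z_b$ off that line. By symmetry, consider the child $b'$ with the pair $(z,y_b)$. Let $c$ be the point where the cut meets $[x_b,y_b]$. Choose affine coordinates $(\xi,\eta)$ such that

$$
z=(0,0),\qquad c=(1,0),\qquad y_b=(0,1).
$$

The old line is $\xi+\eta=1$, the new line is $\xi=0$, and $\Omega_{b'}\subset\{\eta\ge0\}$.

Suppose that $F_b=\{\xi+\eta\le1\}$, and take $F_{b'}=\{\xi\le0\}$. A point of $\Omega_{b'}$ with $\xi>0$ lies either in the triangle $z\,c\,y_b$ or outside $F_b$. In both cases it belongs to $G_{b'}$.

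Suppose instead that $F_b=\{\xi+\eta\ge1\}$, and take $F_{b'}=\{\xi\ge0\}$. Let $v=(\xi,\eta)\in\Omega_{b'}$ with $\xi<0$. If $\xi+\eta>1$, then $y_b$ is interior to the triangle $z\,c\,v\subset\Omega_b$, which is impossible. Hence $\xi+\eta\le1$, and $[z,v)\subset\Omega_b\setminus F_b\subset G_b$. Since $G_b$ is closed, $v\in G_b$. ∎

Place the origin at $x$. Fix $r>0$ and put $r_0=r/k^2$. Let $U$ be a closed disk of radius $r/k$ whose center is at distance $r$ from the origin. Call an active node *relevant* if its cell meets $U$.

**Lemma 4.2.** *If $b$ is relevant and $P_b<r_0$, then*

$$
\mathbb E\Big[\sum_{i:\ bi\text{ relevant}}\min(P_{bi},r_0)\ \Big|\ \mathcal F_{|b|},z_b\Big]\le\Big(1+\frac Ck\Big)P_b.
$$

*Proof.* Write $z=z_b$ and $\ell=|x_b-y_b|$. We have $2\ell\le P_b$, and $G_b$ lies within distance $r_0/2$ of the origin. Without a break, the sum is at most $P_b$.

If $|z|>r/k=kr_0$, a break has probability at most $CP_b/(kr_0)$ and contributes at most $2r_0$. This proves the claim in that case.

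Assume that $|z|\le r/k$. The cut then meets $U$ with probability at most $C/k$, and only in that event can both children be relevant. If $z\in G_b$, the perimeters do not change, and the claim follows. If $z\notin G_b$ lies on the line through $x_b,y_b$, there is no break.

In the remaining case, Lemma 4.1 puts $z$ in the interior of $F_b$. Let $\alpha,\beta,\theta$ be the angles of the triangle $x_b\,y_b\,z$ at these three vertices. A break has probability $\theta/\pi$. We compare the perimeter gained in a break with the perimeter lost when the segment is cut off from $U$.

*The gain.* The perimeter is the integral of the support function $h$ over the unit circle. A break therefore increases it by

$$
\Delta=\int_{\mathbb S^1}(z\cdot n-h_{G_b}(n))_+\,dn\le\int_{\mathbb S^1}(z\cdot n-h_{[x_b,y_b]}(n))_+\,dn=|z-x_b|+|z-y_b|-\ell.
$$

By the law of sines, the last expression equals $2\ell\sin(\alpha/2)\sin(\beta/2)/\sin(\theta/2)$. The larger of the two sines in the numerator is at most $\cos(\theta/2)$, and $\theta\cot(\theta/2)\le2$. Thus

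$$
\theta\Delta\le2\ell\min(\alpha,\beta)\le P_b\min(\alpha,\beta). \tag{4.1}
$$

*The loss.* Orient the picture so that $F_b$ is an upper half-plane and $x_b$ is to the left of $y_b$. Some point of $U$ belongs to $\Omega_b\setminus G_b$, and hence to $F_b$. The height of $z$ above $\partial F_b$ is at most $2r/k$. It follows that there is $\varphi\in[0,\pi]$ such that all directions from $z$ to $U$ are within $C/k$ of $\varphi$.

Parametrize lines through $z$ by their inclination $\psi\in(-\beta,\pi-\beta]$. Those with $\psi\in[\alpha,\pi-\beta]$ meet the segment. The others have the segment on their right, and they have the direction $\varphi$ on their left when $\varphi-\pi<\psi<\varphi$. The set of these inclinations has length

$$
\kappa=\min(\alpha,\varphi)+\min(\beta,\pi-\varphi).
$$

As a function of $\varphi\in[0,\pi]$, this is concave with endpoint values $\beta$ and $\alpha$. Therefore

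$$
\kappa\ge\min(\alpha,\beta). \tag{4.2}
$$

For these inclinations, apart from a set of length $C/k$, neither child is relevant. The expected number of relevant children is thus at most $1-\kappa/\pi+C/k$.

*The comparison.* Put $n=2$ if some line through $z$ meets both the segment and $U$, and $n=1$ otherwise. A break produces at most $n$ relevant children. If $n=2$, some $\psi\in[\alpha,\pi-\beta]$ is within $C/k$ of $\varphi$ or of $\varphi\pm\pi$. In the first case $\kappa\ge\alpha+\beta-C/k$, and in the second $\min(\alpha,\beta)\le C/k$. Together with (4.2), this gives $n\min(\alpha,\beta)\le\kappa+C/k$ in all cases. By (4.1), the expectation in the lemma is at most

$$
\Big(1-\frac\kappa\pi+\frac Ck\Big)P_b+\frac{n\theta\Delta}{\pi}\le\Big(1+\frac Ck\Big)P_b.\qquad∎
$$

**Lemma 4.3.** *For a pair on a supporting line, $\mathbb EN_\emptyset(x,y)\le Ck^6\big(|x-y|+4^{-k}\big)$.*

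*Proof.* Let $A$ be the largest distance from $x$ to a point $x_b$ or $y_b$, over active nodes of depth at most $k$. We first show that

$$
\mathbb P(A>r)\le Ck^3|x-y|/r. \tag{4.3}
$$

We may assume that $P_\emptyset=2|x-y|<r_0$. For a fixed disk $U$, follow the relevant nodes, stopping each branch when its perimeter first reaches $r_0$. Let $Y_j$ be the sum of $P_b$ over the unstopped relevant nodes at depth $j$, plus $r_0$ times the number of relevant nodes stopped so far. Lemma 4.2 gives $\mathbb EY_k\le(1+C/k)^kP_\emptyset$. Hence some relevant node is stopped by depth $k$ with probability at most $C|x-y|/r_0$.

Cover the circle of radius $r$ about $x$ by at most $Ck$ such disks. If $A>r$, take a branch realizing this, and let $b$ be its first node with $P_b\ge r_0$. The cell $\Omega_b$ contains a point outside the circle. It also contains an endpoint inherited from its parent, which lies inside the circle. By convexity, $\Omega_b$ meets the circle, so $b$ is a stopped relevant node for one of the disks. A union bound proves (4.3). Since $A\le1$, integration gives

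$$
\mathbb EA\le4^{-k}+Ck^4|x-y|.
$$

Now apply Lemma 3.1 to the disks about $x$ of radii $2^{-j}$, $0\le j\le2k$. If such a disk $K$ has radius at least $A$, then $|x_b-y_b|\le\operatorname{diam}(K\cap\Omega_b)$ for all $|b|\le k$. Thus $N_\emptyset(x,y)\le Ck^2(A+4^{-k})$ outside an event of probability at most $(2k+1)10^{-k}$. On that event we use $N_\emptyset\le2^{(k+1)/2}$. Taking expectations finishes the proof. ∎

We now remove the assumption on the pair.

**Proposition 4.4.** *For all $x,y\in B$, $\ \mathbb EN_\emptyset(x,y)\le Ck^7\big(|x-y|+2^{-k}\big)$.*

*Proof.* Put $J_a=[x,y]\cap\Omega_a$. Let $N_a(J_a)$ be the value of $N_a$ at the endpoints of $J_a$, or zero if $J_a$ is empty. Almost surely no cut is parallel to $[x,y]$, so $\sum_{|a|=j}|J_a|=|x-y|$ for every $j$.

If $H_a$ misses $J_a$, one child inherits $J_a$, and the map to the other child sends both endpoints to $z_a$. If $H_a$ meets $J_a$ at $c_a$, then $r_{ai}$ sends the endpoints of $J_a$ to those of $J_{ai}$, except that $c_a$ may be replaced by $z_a$. For $|a|<k$, the triangle inequality gives

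$$
N_a(J_a)\le|J_a|+\sum_{i=0}^1N_{ai}(J_{ai})+\mathbf 1_{\{H_a\cap J_a\ne\emptyset\}}\sum_{i=0}^1N_{ai}(c_a,z_a).
$$

Iterating, we obtain

$$
N_\emptyset(x,y)\le(k+1)|x-y|+\sum_{|a|<k}\mathbf 1_{\{H_a\cap J_a\ne\emptyset\}}\sum_{i=0}^1N_{ai}(c_a,z_a).
$$

The points $c_a,z_a$ lie on $H_a$, which supports both children. We may therefore apply Lemma 4.3 conditionally on $\mathcal F_{|a|+1}$, and then (3.4). The term indexed by $a$ has expectation at most $Ck^6(\mathbb E|J_a|+4^{-k})$. There are $k$ depths and fewer than $2^k$ nodes in the sum, which proves the claim. ∎

### 4.2. Stability

**Theorem 4.5.** *Let $B\subset\mathbb R^2$ be a disk of diameter one. There is an absolute constant $C$ such that, for all $\mu,\nu\in\mathcal P(B)$ and $\varepsilon\in(0,1]$ with $W_1(\mu,\nu)\le\varepsilon$, and all $p\ge2$,*

$$
W_p^p(\mu,\nu)\le\mathbb E\,W_{\mathcal S,p}^p(\mu,\nu)\le C\varepsilon\log^{11}(2/\varepsilon).
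$$

*Proof.* The lower bound is Proposition 3.2. Since $B$ has diameter one, it suffices to prove the upper bound for $p=2$.

First let $\mu,\nu$ be finitely supported, and put $V=(\sum_{|b|\le k}|M_b|^2)^{1/2}$. Apply Lemma 3.5 with a coupling optimal for $W_1$. Minkowski's inequality and Proposition 4.4, used for each $\mu^t$, give

$$
\mathbb EV\le Ck^7\big(W_1(\mu,\nu)+2^{-k}\big).
$$

By Lemma 3.1, $\sum_{|b|\le k}D_b^2\le Ck^4$ outside an event of probability at most $2\cdot10^{-k}$. Outside that event, Lemma 3.4 with $\delta=V+m_k^*$ gives $W_{\mathcal S,2}^2\le Ck^4(V+m_k^*)$. On that event we use $W_{\mathcal S,2}\le1$. By (3.1),

$$
\mathbb E\,W_{\mathcal S,2}^2(\mu,\nu)\le Ck^{11}\big(W_1(\mu,\nu)+(2/3)^{k/2}\big). \tag{4.4}
$$

Lemma 3.3 extends (4.4) to all of $\mathcal P(B)$. Finally, take $k=100+\lceil5\log(1/\varepsilon)\rceil$. ∎

### 4.3. Consequences for manifold learning

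The exact recovery of translation manifolds is stable under arbitrary perturbations, and the features are stable under sampling.

**Corollary 4.6.** *Suppose that the translates $\mu_v=(x+v)\sharp\mu_0$ and the observed measures $\tilde\mu_v$ belong to $\mathcal P(B)$, with $W_1(\tilde\mu_v,\mu_v)\le\varepsilon\le1$. Then*

$$
\big|\overline W_2(\tilde\mu_v,\tilde\mu_{v'})-|v-v'|\big|\le C\varepsilon^{1/2}\log^{11/2}(2/\varepsilon).
$$

*If $\hat\mu_n$ is the empirical measure of $n\ge2$ independent samples from any $\mu\in\mathcal P(B)$, then $\mathbb E\,\overline W_2^2(\hat\mu_n,\mu)\le Cn^{-1/2}\log^{12}n$.*

*Proof.* The first assertion follows from Proposition 3.2, Theorem 4.5, and the triangle inequality. For the second, average (4.4) with $k$ of order $\log n$, and use the planar bound $\mathbb EW_1(\hat\mu_n,\mu)\le Cn^{-1/2}\log n$ from [4]. ∎

For a measure with two equal atoms, $\mathbb EW_2^2(\hat\mu_n,\mu)$ is itself of order $n^{-1/2}$. The sampling rate is therefore optimal up to logarithms.

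In practice one keeps finitely many features. For $\delta\in(0,1)$, stop each branch at its first node with $m_b\le\delta$. Let $\Phi_\delta(\mu)$ be the vector with entries $m_b^{-1/2}\int x\,d\mu_b$, indexed by these nodes.

**Corollary 4.7.** *The expected number of entries is $2/\delta$. Moreover, $|\Phi_\delta(\mu)-\Phi_\delta(\nu)|\le W_{\mathcal S,2}(\mu,\nu)$, and*

$$
\mathbb E\big(W_{\mathcal S,2}(\mu,\nu)-|\Phi_\delta(\mu)-\Phi_\delta(\nu)|\big)^2\le C\delta\log^4(2/\delta).
$$

*Proof.* At depth $j$, $-\log m_b$ is a sum of $j$ independent standard exponential variables. The expected number of nodes with $m_b>\delta$ is therefore $1+\int_0^{\log(1/\delta)}2e^t\,dt=2/\delta-1$. There is one more stopped node than there are such nodes.

The vector $\Phi_\delta(\mu)$ represents isometrically the orthogonal projection of $T_\mu$ onto functions that are constant on the stopped intervals. Choose $k$ of order $\log(2/\delta)$ with $(2/3)^{k/2}\le\delta^2$. With probability at least $1-\delta$, we have $m_k^*\le\delta$. The squared projection error is then at most $\delta\sum_{|b|\le k}\operatorname{diam}(\Omega_b)^2$. Now apply Lemma 3.1. ∎

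We can also transfer the estimate to LOT, down to any prescribed accuracy. For an absolutely continuous reference $\rho$, let $T_\rho^\mu$ be the quadratic optimal map from $\rho$ to $\mu$, and put $W_{2,\rho}(\mu,\nu)=\|T_\rho^\mu-T_\rho^\nu\|_{L^2(\rho)}$.

**Corollary 4.8.** *For every $\eta>0$ there is a random, compactly supported, absolutely continuous reference $\rho$ such that, for all $\mu,\nu\in\mathcal P(B)$ with $W_1(\mu,\nu)\le\varepsilon\le1$,*

$$
\mathbb E\,W_{2,\rho}^2(\mu,\nu)\le C\varepsilon\log^{11}(2/\varepsilon)+\eta.
$$

*The constant $C$ does not depend on $\eta$.*

*Proof.* Let $\omega$ and $g$ be independent and uniform on $[0,1)$ and $B$. Let $b_j$ be the node at depth $j$ with $\omega\in I_{b_j}$. Put $\sigma_j=-1$ if the next letter is $0$, and $\sigma_j=1$ otherwise. Given $\mathcal S$, let $\rho_\tau$ be the law of

$$
Y_\tau=\sum_{j\ge0}\tau^j\sigma_js_{b_j}+e^{-1/\tau}g,\qquad0<\tau<1/2.
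$$

For $\omega\in I_{b1}$ and $\omega'\in I_{b0}$, the corresponding values satisfy $Y_\tau-Y_\tau'=\tau^{|b|}(2s_b+o(1))$ uniformly as $\tau\to0$. Optimal maps are monotone. Hence, whenever $\tau_n\to0$ and $\mu_n\to\mu$, the variables $X_n=T_{\rho_{\tau_n}}^{\mu_n}(Y_{\tau_n})$ satisfy the hypothesis of Lemma 3.3. That lemma and compactness of $\mathcal P(B)$ give

$$
\sup_{\mu\in\mathcal P(B)}\mathbb E\,|T_{\rho_\tau}^\mu(Y_\tau)-T_\mu(\omega)|^2\to0.
$$

Choose $\tau$ small and apply Theorem 4.5. ∎

## 5. Higher dimensions

Lemma 4.1 uses the fact that a chord separates a planar convex set. In higher dimensions we replace it by two different arguments. The first applies to all measures.

**Theorem 5.1.** *For all $\mu,\nu\in\mathcal P(B)$ and $p\ge d$,*

$$
\mathbb E\,W_{\mathcal S,p}^p(\mu,\nu)\le CW_1(\mu,\nu)^{1/3}.
$$

*In particular, $W_2\le\overline W_2\le CW_1^{1/(3d)}$.*

*Proof.* It suffices to treat $p=d$ and, by Lemma 3.3, finitely supported measures. Fix $x,y\in B$, let $J_b=[R_b(x),R_b(y)]$, and let $c_b$ be its intersection with $H_b$. The triangle inequality gives

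$$
|J_{bi}|\le|J_b\cap\Omega_{bi}|+|c_b-z_b|\mathbf 1_{\{H_b\cap J_b\ne\emptyset\}}.
$$

Using $u^{3/2}+(1-u)^{3/2}\le1$ and (3.4), we obtain

$$
\mathbb E\Big[\sum_im_{bi}^{3/2}|J_{bi}|\ \Big|\ \mathcal F_{|b|}\Big]\le\Big(\mathbb E\max(u_b,1-u_b)^{3/2}+\frac1\pi\Big)m_b^{3/2}|J_b|.
$$

The factor in parentheses is $\frac45(1-2^{-5/2})+\frac1\pi<0.98$. By Lemma 3.5, the sum $Z=\sum_bm_b^{3/2}|M_b|$ therefore satisfies $\mathbb EZ\le50W_1(\mu,\nu)$.

For $\delta=Z^{2/5}+m_k^*$ we have $\sum_{m_b>\delta}|M_b|\le Z\delta^{-3/2}\le\delta$. Lemmas 3.1 and 3.4 and Jensen's inequality now give

$$
\mathbb E\,W_{\mathcal S,d}^d(\mu,\nu)\le Ck^{2d}\big(W_1(\mu,\nu)^{2/5}+(2/3)^{k/2}\big).
$$

Take $k=1+\lceil5\log(1/W_1(\mu,\nu))\rceil$ and absorb the logarithm, using $2/5>1/3$. ∎

An upper bound on one density gives the optimal exponent. No lower bound on that density is required.

**Theorem 5.2.** *Let $\mu\in\mathcal P(B)$ have density at most $\Lambda$, and let $\nu\in\mathcal P(B)$ satisfy $W_2(\mu,\nu)\le\varepsilon\le1$. For every $p\ge d$,*

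$$
\mathbb E\,W_{\mathcal S,p}^p(\mu,\nu)\le C\Lambda^{1/d}\varepsilon\log^{2d+3}(2/\varepsilon).
$$

*Proof.* Take $p=d$, and let $\gamma$ be optimal for $W_2$. For a fixed schedule, the gluing lemma gives uniform variables $\omega,\omega'$ such that $(X,Y)=(T_\mu(\omega),T_\nu(\omega'))$ has law $\gamma$. Denote their joint law by $Q$, and put

$$
\begin{aligned}
e_b&=Q(\omega\in I_b,\ \omega'\notin I_b)=Q(\omega'\in I_b,\ \omega\notin I_b),\\
g_b&=\int_{\{\omega\in I_b\}}|X-Y|\,dQ,\\
\chi_b&=\gamma\{(x,y):x\in\Omega_b^\mu,\ [x,y]\cap H_b^\mu\ne\emptyset\}.
\end{aligned}
$$

The two expressions for $e_b$ show that

$$
e_{bi}\le e_b+\min\{Q(I_{b0}\times I_{b1}),\,Q(I_{b1}\times I_{b0})\}.
$$

If $h_b^\mu\le h_b^\nu$, the first event forces $[X,Y]$ to meet $H_b^\mu$. Otherwise the second event does. Hence $e_{bi}\le e_b+\chi_b$, and so $e_{bi}\le\sum_{a\preceq b}\chi_a$.

If $e_b\le m_b/2$, the distance between $\Omega_b^\mu$ and $\Omega_b^\nu$ is at most $\min(1,2g_b/m_b)$. On $I_b$ we then have $|T_\mu-T_\nu|^d\le C(D_b^d+g_b/m_b)$.

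Follow the branch of $\omega$ until depth $k$, or until the next node would violate $e_b\le m_b/2$. The set stopped at a node $b$ with $|b|<k$ has measure at most $2e_{b0}+2e_{b1}$. Consequently,

$$
W_{\mathcal S,d}^d\le Ck\varepsilon+C\sum_{|b|=k}m_bD_b^d+C\sum_{|a|<k}\chi_a\sum_{b\succeq a,\ |b|\le k}D_b^d. \tag{5.1}
$$

Given $\mathcal F_{|a|+1}$, the number $\chi_a$ is determined, and Lemma 3.1 bounds the expectation of the inner sum by $Ck^{2d}D_a^d$.

A segment $[x,y]$ subtends an angle of at most $\pi|x-y|/|x-z|$ at $z$. The density bound gives $\int|x-z|^{-1}d\mu_a(z)\le C\Lambda^{1/d}m_a^{1-1/d}$. Thus (3.3) yields

$$
\mathbb E[\chi_a\mid\mathcal F_{|a|}]\le C(\Lambda/m_a)^{1/d}\int_{\{x\in\Omega_a^\mu\}}|x-y|\,d\gamma.
$$

The cells at one depth overlap in $\mu$-null sets, and $\mu(\Omega_a^\mu)=m_a$. By Hölder's inequality with exponents $d/(d-1)\le2$ and $d$,

$$
\sum_{|a|=j}m_a^{-1/d}D_a^d\int_{\{x\in\Omega_a^\mu\}}|x-y|\,d\gamma\le\varepsilon\Big(\sum_{|a|=j}D_a^{d^2}\Big)^{1/d}.
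$$

Since $D_a\le2$, Lemma 3.1 bounds the expectation of the right side by $Ck^2\varepsilon$. Substituting in (5.1), and using (3.2) and $\Lambda\ge1$, we get

$$
\mathbb E\,W_{\mathcal S,d}^d\le C\Lambda^{1/d}k^{2d+3}\varepsilon+Ck^{2d}(2/3)^{k/2}.
$$

Take $k=1+\lceil5\log(1/\varepsilon)\rceil$. ∎

## 6. Rotation manifolds and optimality

Rotation manifolds obstruct isometric recovery in [12]. They also limit the stability of any linearization by transportation maps.

**Theorem 6.1.** *Let $v_t=\frac38(\cos t,\sin t,0,\dots,0)$, and let $\mu_t$ be uniform on the union of the two balls of radius $1/16$ centered at $\pm v_t$. Assign to each measure $\mu$ in this family a random variable $X_\mu$ with law $\mu$, all on one probability space. For every $n\ge3$ and $p\ge1$, there are two members $\mu,\nu$ of the family such that*

$$
W_p(\mu,\nu)\le2/n,\qquad\mathbb E|X_\mu-X_\nu|^p\ge2^{-p}/n.
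$$

*Proof.* Put $t_j=\pi j/n$. Translating the two balls shows that $W_p(\mu_{t_j},\mu_{t_{j+1}})\le2/n$.

Let $\sigma_j$ be the sign for which $X_{\mu_{t_j}}$ lies in the ball centered at $\sigma_jv_{t_j}$. Since $\mu_\pi=\mu_0$ and $v_\pi=-v_0$, we have $\sigma_n=-\sigma_0$. The sign therefore changes at some $j$, and there

$$
|X_{\mu_{t_j}}-X_{\mu_{t_{j+1}}}|\ge\tfrac34\cos\tfrac{\pi}{2n}-\tfrac18\ge\tfrac12.
$$

Hence $\sum_{j<n}\mathbb E|X_{\mu_{t_j}}-X_{\mu_{t_{j+1}}}|^p\ge2^{-p}$. ∎

The probability space may include a random schedule or a random reference, and the densities of the $\mu_t$ are uniformly bounded. Thus the exponent $1/p$ for $\overline W_p$ given by Theorems 4.5 and 5.2 cannot be increased by any such construction.

Finally, we show that both random choices, and some logarithmic factor, are needed in (1.1).

**Proposition 6.2.** *Let $d=2$.*

1. *For a fixed schedule, $W_{\mathcal S,2}$ has no uniform modulus of continuity with respect to $W_2$.*
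2. *With uniformly random directions and $u_b=1/2$, the Hölder exponent of $\overline W_2$ with respect to $W_2$ is at most $1/3$.*
3. *For the schedule of Theorem 4.5, there are pairs with $W_1\to0$ and $\overline W_2^2\ge c\,W_1\log(1/W_1)$, where $c>0$ is absolute.*

*Proof.* For part 1, write $s=s_\emptyset$ and $u=u_\emptyset$, and choose $v\perp s$ with $|v|=1/4$. Let $\mu$ be uniform on the disks of radius $\varepsilon/2$ centered at $\pm(v+\varepsilon s)$. Define $\nu$ in the same way with centers $\pm(v-\varepsilon s)$. Then $W_2(\mu,\nu)\le2\varepsilon$. After the first cut, the masses that the two lower pieces place near $v$ differ by $\min(u,1-u)$. Every coupling that respects this cut therefore has cost bounded away from zero as $\varepsilon\to0$.

For part 2, let $\sigma$ be uniform on $\partial B$. For small $\varepsilon$, put

$$
\mu=(1-\varepsilon)\sigma+\varepsilon\delta_0,\qquad\nu=(1-\varepsilon)\sigma+\varepsilon\delta_{10\varepsilon e_1}.
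$$

Then $W_2^2(\mu,\nu)\le100\varepsilon^3$. The lower half of $\mu$ has mass $\varepsilon/2$ at the origin. If $s_\emptyset\cdot e_1\ge1/2$, then

$$
\nu(x\cdot s_\emptyset<5\varepsilon)\ge(1-\varepsilon)(\tfrac12+3\varepsilon)>\tfrac12,
$$

so the lower half of $\nu$ is carried by $\partial B$. This event has probability $1/3$, and therefore $\overline W_2^2(\mu,\nu)\ge\varepsilon/24$.

For part 3, let $x,y\in\partial B$ subtend an angle $1/n$ at the origin. Put $\varepsilon=e^{-4n}$ and

$$
\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_x,\qquad\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_y.
$$

Then $W_1(\mu,\nu)$ is comparable to $\varepsilon/n$. Follow for $n$ steps the branch that takes child $1$ when $s_b\cdot x>0$ and child $0$ otherwise. The mass fractions along this branch are uniform and independent of the directions. With probability at least $1/4$, their product is at least $e^{-2n}$ and all complementary fractions are at least $1/(4n)$. On this event, every node of the branch and every sibling has mass greater than $\varepsilon$.

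Independently, $s_b\cdot x$ and $s_b\cdot y$ have opposite signs at some step with probability $1-(1-\frac1{\pi n})^n\ge c$. Up to and including the first such step, the cuts of both measures pass through the origin. At that step, one child receives the atom $\varepsilon\delta_x$ from $\mu$ and only mass at the origin from $\nu$. Hence $\overline W_2^2(\mu,\nu)\ge c\varepsilon$, which proves the claim. ∎
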